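# Which Activation Functions Admit Diverse Source Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of source tasks is diverse if every representation that fits them also fits every target task. For linear prediction functions on $d$ features, $d$ tasks suffice, and the target error is at most $O(d)$ times the source error. We ask how this changes when the prediction function is a neuron, and we answer the question for all activations with well-defined slopes at infinity. Uniformly over feature distributions, the least number of diverse tasks is always $d$, $\Theta(d^2)$ or infinite. It is $d$ exactly for bi-Lipschitz activations. One fold, dead zone or critical point in such an activation raises it to $d^2+O(d)$. If the two asymptotic slopes have opposite signs, it is finite only when the activation is exactly symmetric. In that case $\Theta(d^2)$ tasks are necessary and sufficient, but the worst-case error grows by a factor exponential in $d$ however many tasks are used. In all remaining cases no finite set is diverse. Neither eluder dimension nor generalized rank predicts this classification.

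## 1 Introduction

A pretrained representation is useful when fitting the source tasks forces it to retain what later tasks need. In the model of Tripuraneni et al. (2020), task $t$ has mean function $f_t\circ h^*$, where the representation $h^*$ is shared and the prediction function $f_t$ is specific to the task. Transfer is guaranteed by *diversity*: every candidate representation $h$ should satisfy

$$\text{best target error using } h\;\le\;\nu\cdot(\text{best average source error using } h)+\mu .$$

For linear prediction functions this is a spanning condition (Du et al., 2021; Tripuraneni et al., 2020). Extensions to softmax classification and non-identical covariates keep a linear last layer (Zhao et al., 2023; Zhang et al., 2024).

The closest work to ours is Xu and Tewari (2021), who counted the source tasks needed with nonlinear prediction functions. They proved an exponential lower bound for ReLU neurons with a fixed negative bias, and a related bound for suitably rescaled activations such as the sigmoid. For general classes they gave a lower bound through eluder dimension and proposed an upper bound through generalized rank. These results do not identify which property of an activation makes diversity possible. We therefore ask:

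*For which activations is some finite set of neurons diverse?*

*When such a set exists, how large must it be, and how small can $\nu$ be?*

One might expect it to be enough that the source outputs determine the features in a stable way. This is what eluder dimension measures. However, the learner refits its prediction functions. Wherever the activation takes the same value twice, the learner can choose either preimage, separately for each task and each input. Our results determine when these choices allow a representation to fit all the sources and still miss a target.

**Main contributions.**

1. We divide activations into four types. For each we find the order of the least number of tasks and the growth of the best $\nu$ (Theorem 1).
2. We find a quadratic regime, which includes monotone activations such as soft thresholding. With true dimension $d$ and learned dimension $D$, the least number of tasks lies between $d(D+2)$ and $d(D+3)$.
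3. For symmetric activations such as $|y|$, we show that $\nu$ is exponential for any number of tasks. With polynomially many tasks, its optimal value is $4^{d}$ up to polynomial factors.
4. We show that the eluder bound can be $O(d)$ when the true number is quadratic or infinite. We also show that the rank bound fails without a closure assumption on the class.

## 2 Preliminaries

**Problem setup.** Write $Z=h^*(X)$ for the true features and $U=h(X)$ for the learned features. Both lie in $\mathbb R^d$, except where we explicitly allow $U\in\mathbb R^D$ with $D\ge d$. As in the lower bounds of Xu and Tewari (2021), the input distribution and both representations may depend on the source tasks. Thus $(Z,U)$ may have any joint law with finite second moments. We assume $d\ge4$.

A task is a neuron $f(z)=\sigma(\langle w,z\rangle+b)$. Under square loss, its excess error with the learned features is

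$$\mathcal E(f)=\inf_{\ell\text{ affine}}\mathbb E\big(\sigma(\ell(U))-f(Z)\big)^2 .$$

Source tasks $f_1,\dots,f_T$ have $\|w_t\|\le1$ and arbitrary biases $b_t$, and $\mathcal E_{so}=\frac1T\sum_t\mathcal E(f_t)$. The target class $\mathcal F_B$ consists of the neurons with $\|w\|\le1$ and $|b|\le B$. Norms are Euclidean or Frobenius. The constant $C$ depends only on $\sigma$ and may change between occurrences.

### 2.1 Activation functions

**Assumption 1.** The activation $\sigma$ is continuous, nonconstant, and $C^1$ outside a finite set. Its derivative has finite one-sided limits everywhere and finite limits $\alpha_\pm$ at $\pm\infty$. The function $\sigma$ has limits, possibly infinite, at $\pm\infty$.

We assume this throughout. Such a function is Lipschitz, and $L$ denotes its least Lipschitz constant. It has exactly one of the following types.

- **Type A:** $\sigma$ is bi-Lipschitz, that is, $|\sigma(y)-\sigma(y')|\ge c|y-y'|$ for some $c>0$.
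- **Type B:** $\alpha_-\alpha_+>0$, but $\sigma$ is not bi-Lipschitz.
- **Type C:** $\alpha_+\neq0$, and $\sigma(y_0+y)=\sigma(y_0-y)$ for some $y_0$ and all $y$.
- **Type D:** everything else. Either $\alpha_-\alpha_+=0$, or $\alpha_-\alpha_+<0$ and $\sigma$ has no such symmetry.

For type C we take $y_0=0$, which only shifts the biases.

**Lemma 1.** *For type B there are $K,c>0$ such that $|\sigma(\ell)-\sigma(y)|\ge c|\ell-y|$ for all $\ell\in\mathbb R$ and $|y|\ge K$. For type C the same holds with $\big||\ell|-|y|\big|$ in place of $|\ell-y|$.*

*Proof.* After negating $\sigma$ if needed, $\sigma'\ge2c$ outside some interval $[-K_0,K_0]$. The claim is immediate if the interval between $\ell$ and $y$ avoids $[-K_0,K_0]$. Otherwise $|\ell-y|\ge K-K_0$ and $|\sigma(\ell)-\sigma(y)|\ge2c|\ell-y|-2K_0(L+2c)$, which suffices for large $K$. For type C, apply this argument to $|\ell|$ and $|y|$ on $[0,\infty)$. ∎

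### 2.2 Diversity

**Definition 1.** Source tasks are *$(\nu,\mu)$-diverse over $\mathcal F_B$* if $\mathcal E(f)\le\nu\mathcal E_{so}+\mu$ for every $f\in\mathcal F_B$ and every joint law of $(Z,U)$. They are *diverse* if for each finite $B$ they are $(\nu,0)$-diverse over $\mathcal F_B$ for some finite $\nu$.

Let $T_\sigma(d)$ be the least size of a diverse set. Let $\nu_\sigma(d)$ be the infimum of the $\nu$ for which some finite set is $(\nu,0)$-diverse over $\mathcal F_1$.

**Theorem 1.** *These quantities are as follows, with implied constants depending only on $\sigma$.*

| Type | Examples | $T_\sigma(d)$ | $\nu_\sigma(d)$ |
|---|---|---|---|
| A | identity, leaky ReLU | $d$ | $\Theta(d)$ |
| B | soft thresholding, $y-\tanh y$ | between $d(d+2)$ and $d(d+3)$ | $\Theta(d)$ |
| C | absolute value, $\log\cosh$ | between $d(d+2)$ and $23(d+1)^2$ | $2^{\Theta(d)}$ |
| D | ReLU, GELU, sigmoid, $\max(y,-y/2)$ | $\infty$ | $\infty$ |

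Theorem 1 combines Proposition 1 and Theorems 2–6 below.

## 3 Negative transfer for saturating and asymmetric activations

We start with the activations for which no choice of tasks works.

**Theorem 2.** *If $\sigma$ has type D, there is $\mu_0>0$, depending only on $\sigma$, such that no finite set of tasks is $(\nu,\mu)$-diverse over $\mathcal F_0$ with $\nu<\infty$ and $\mu<\mu_0$.*

The proof in Appendix A places the true features on three distant parallel lines. The learned representation imposes one linear relation on the slopes of a fitted preactivation along these lines. Every source task can satisfy the relation by using a saturated region or the other branch of $\sigma$. A target that does not distinguish the lines can satisfy it only if $\sigma$ is symmetric.

## 4 Diversity of asymptotically monotone activations

Bi-Lipschitz activations behave like the identity, by the usual argument for linear prediction functions.

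**Proposition 1.** *For types A and B, $T_\sigma(d)\ge d$ and $\nu_\sigma(d)\ge d(\alpha_-+\alpha_+)^2/(4L^2)$. For type A, the tasks $\sigma(z_1),\dots,\sigma(z_d)$ are $(dL^2/c^2,0)$-diverse over every $\mathcal F_B$.*

*Proof.* Let the unit vector $v$ minimize $\frac1T\sum_t\langle w_t,v\rangle^2$. The minimum is at most $1/d$, and is zero if $T<d$. Take $U=0$ and $Z=\pm Rv$ with equal probabilities. Then $\mathcal E_{so}$ is at most $L^2R^2$ times this minimum. The target $\sigma(\langle v,z\rangle)$ has error at least $(\sigma(R)-\sigma(-R))^2/4$. Letting $R\to\infty$ gives both lower bounds.

For type A, the best affine approximation of $Z$ from $U$ has mean squared error at most $d\mathcal E_{so}/c^2$. Compose the target with this approximation. ∎

### 4.1 Lower bound using matroid partition

A single point at which the bi-Lipschitz property fails multiplies the number of tasks by the learned dimension.

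**Theorem 3.** *Let $\sigma$ have type B or C, and let $U\in\mathbb R^D$. Every diverse set has at least $d(D+2)$ tasks.*

The learner can place $D+2$ inputs so that their preactivations obey just one linear relation. At a fold or critical point, a task can repair a small violation of this relation almost for free. One input can lie at such a point for $d$ independent tasks at once. Appendix B uses matroid partition to distribute an arbitrary set of tasks among the inputs.

### 4.2 Upper bound using shifted tasks

Shifted copies of the coordinate tasks match Theorem 3 up to $d$ tasks.

**Theorem 4.** *Let $\sigma$ have type B, let $U\in\mathbb R^D$, and let $k\ge D+3$. For the $dk$ tasks $\sigma(z_j+2Ki)$, with $1\le j\le d$ and $1\le i\le k$,*

$$\inf_{A\text{ affine}}\mathbb E\|A(U)-Z\|^2\le\frac{dk}{c^2(k-D-2)}\,\mathcal E_{so}.$$

*In particular, $d(D+3)$ tasks are diverse, and $2d(D+2)$ tasks are $(2dL^2/c^2,0)$-diverse over every $\mathcal F_B$.*

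The proof is in Appendix C. Since $Z$ is recovered by an affine map, the result also covers deeper targets. An $L'$-Lipschitz network with an unconstrained first affine layer can absorb $A$. With $2d(D+2)$ tasks, its excess error is therefore at most $2d(L'/c)^2\mathcal E_{so}$.

## 5 Diversity of symmetric activations

For type C the sign of the preactivation is ambiguous everywhere. This changes the growth of $\nu$, although the number of tasks remains quadratic.

### 5.1 Lower bound using binary expansions

**Theorem 5.** *Let $\sigma$ have type C. If $T$ tasks are $(\nu,\mu)$-diverse over $\mathcal F_0$ for some finite $\mu$, then*

$$\nu\ge\max\left\{4^{(d-2)/3},\ \frac{4^d}{2T^2}\right\}.$$

A source task can choose signs on $d+1$ inputs. In Appendix D these signs act as binary digits, which cancel an error on one further input to exponential precision. The target is orthogonal to the inputs that carry the digits, so it cannot use them.

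### 5.2 Upper bound using a list of decoders

**Theorem 6.** *Let $\sigma$ have type C.*

*(a) There is a diverse set of $23(d+1)^2$ tasks.*

*(b) There is a set of $O(d^4)$ tasks that is $\big(C(1+B^2)d^{15}4^d,\,0\big)$-diverse over every $\mathcal F_B$.*

We must recover the true features, up to one sign per input, by a single affine function of $U$. The difficulty is that the signs may vary with both the task and the input, and there may be infinitely many inputs.

Appendix E first builds $2^{d+1}$ candidate affine decoders from $d+1$ reference inputs. It then removes the remaining signs by passing to outer products, as in phase retrieval (Candès et al., 2013). Only $O(d^2)$ parameters remain, so that many random tasks force most of the decoders they select to be accurate up to an additive constant. A matroid argument removes this constant for one decoder.

## 6 Comparison with eluder dimension and generalized rank

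Xu and Tewari (2021, Theorem 5) use a variant $\dim^s_E(\mathcal F^*,\epsilon)$ of the eluder dimension of Russo and Van Roy (2013). It is the least length of a sequence $f_i\in\mathcal F$ such that $\sum_i(f_i(z)-f_i(z'))^2\le\epsilon^2$ implies $|f(z)-f(z')|\le\epsilon$ for all $f\in\mathcal F$.

**Proposition 2.** *Let $\sigma$ have type B or be the ReLU, and let $\mathcal F$ be the class of neurons with $\|w\|\le1$. Then $\dim^s_E(\mathcal F^*,\epsilon)\le Cd$ for every $\epsilon>0$.*

*Proof.* Use $\sigma(z_j+2Ki)$ with $i=1,2$ for type B, and $\max(\pm z_j,0)$ for the ReLU. The squared differences sum to at least $c'\|z-z'\|^2$, where $c'=c^2$ by Lemma 1 in the first case and $c'=1/2$ in the second. Repeat each function $\lceil L^2/c'\rceil$ times. ∎

The true numbers of tasks are $d^2+O(d)$ and infinity, respectively.

In the other direction, Proposition 2 of Xu and Tewari (2021) asserts that a class of identity-rank $r$, in the sense of Li et al. (2022), has $r$ tasks that are diverse with $\nu=r$. The underlying argument combines fitted source functions linearly. It therefore needs a fitted class that contains these combinations, and this requirement cannot be dropped.

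**Proposition 3.** *Let true and fitted prediction functions belong to $\{z\mapsto\langle w,z\rangle^2:\|w\|\le1\}$, and let $Z$ and $U$ lie in the unit ball. This class has identity-rank at most $d(d+1)/2$, but every $(\nu,0)$-diverse set of tasks has $\nu\ge4^{d/3}/36$.*

The proof is in Appendix D.

## 7 Discussions

For a single neuron, the orders in Theorem 1 are decided by three properties of the activation: its asymptotic slopes, whether it is bi-Lipschitz, and whether it is symmetric. The number of tasks and the factor $\nu$ are separate costs. Types B and C agree in the first and differ exponentially in the second.

Our tasks must work for every feature distribution, with no prior bound on its scale. Prior knowledge can change the answer. For example, a ReLU with a large bias is affine on a known bounded set. Theorem 3 also concerns $\mu=0$, whereas Theorems 2 and 5 allow $\mu>0$.

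For type C we have not determined the leading constant of $T_\sigma(d)$, or the base of the exponential when the number of tasks is unrestricted. We also leave open a classification for source prediction functions with hidden layers.

## A Proof of Theorem 2

Set $\kappa=3$ if $\alpha_-\alpha_+=0$. Otherwise set $r=\alpha_+/\alpha_-<0$ and $\kappa=r+1/r\le-2$.

Choose orthonormal $e,v$ with $\langle w_t,e\rangle\ne0$ whenever $w_t\neq0$. Let $g$ be standard normal, and let $j$ be independent and uniform on $\{0,1,2\}$. Define the features below, padding $U$ with zeros.

| $j$ | $Z$ | $U$ |
|---|---|---|
| 0 | $gv$ | $(0,0,g/\kappa,g/\kappa)$ |
| 1 | $gv+Re$ | $(1,0,g,0)$ |
| 2 | $gv-Re$ | $(0,1,0,g)$ |

The affine functions of $U$ are exactly the functions $a_jg+\beta_j$ with arbitrary intercepts and

$$a_1+a_2=\kappa a_0.\tag{1}$$

**Source tasks.** Constant tasks are fitted exactly. Any other task equals $\sigma(ag+y_j)$ on line $j$, where $a=\langle w_t,v\rangle$. As $R\to\infty$, one of $y_1,y_2$ tends to $+\infty$ and the other to $-\infty$. Fit line 0 exactly, so that $a_0=a$.

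If $\alpha_-\alpha_+=0$, pick a line that tends to an end with zero slope. Use $a_j=2a$ and $\beta_j=y_j$ there, and fit the other line exactly.

If $\alpha_-\alpha_+<0$, choose $\beta_j$ for $j=1,2$ with $\sigma(\beta_j)=\sigma(y_j)$ and with $\beta_j$ tending to the opposite end. Use $a_j=ra$ where $y_j\to+\infty$, and $a_j=a/r$ where $y_j\to-\infty$.

In both cases (1) holds. Since $\sigma'\to\alpha_\pm$, the prediction error tends to zero for each $g$, and it is at most $C|g|$. Dominated convergence gives $\mathcal E_{so}\to0$.

**Target task.** The target $\sigma(\langle v,z\rangle)$ has error

$$\mu_0=\inf_{(1)}\ \frac13\sum_{j=0}^2\mathbb E\big(\sigma(a_jg+\beta_j)-\sigma(g)\big)^2,$$

which depends only on $\sigma$. It remains to show $\mu_0>0$. Suppose otherwise, and take a minimizing sequence whose predictions converge almost everywhere.

If some $(a_j,\beta_j)$ is unbounded, then along a subsequence $|a_jg+\beta_j|\to\infty$ for all but at most one $g$. Then $\sigma(g)\in\{\sigma(-\infty),\sigma(+\infty)\}$ almost everywhere, which is impossible for a continuous nonconstant function.

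We may therefore pass to a limit satisfying (1) and $\sigma(a_jg+\beta_j)=\sigma(g)$ for all $g$ and $j$. Comparing least Lipschitz constants gives $|a_j|=1$. Then (1) forces $\kappa=-2$ and $a_1=a_2=-a_0$. So some $a_j$ equals $-1$, and $\sigma$ is symmetric about $\beta_j/2$. As $\kappa=-2$ implies $\alpha_+\ne0$, the activation has type C, a contradiction. ∎

## B Proof of Theorem 3

**Lemma 2.** *Given vectors indexed by a finite set $J$ and an integer $k\ge1$, there are disjoint linearly independent sets $I_1,\dots,I_k\subset J$ and a set $F\subset J$ such that $J=F\cup I_1\cup\dots\cup I_k$ and each $I_i\cap F$ is a basis of the span of $F$.*

*Proof.* By the matroid union theorem of Edmonds and Nash-Williams (Schrijver, 2003, Chapter 42), the largest union of $k$ independent sets has size $\min_F(|J\setminus F|+k\operatorname{rank}F)$. Take a largest union, made disjoint, and a minimizing $F$. The union has at most $|J\setminus F|$ elements outside $F$, and each $I_i$ has at most $\operatorname{rank}F$ elements inside $F$. All these bounds must be equalities. ∎

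**Lemma 3.** *For types B and C there is a bounded choice of $a(\delta)$ such that $\sigma(a(\delta)+\delta)-\sigma(a(\delta))=o(\delta)$ as $\delta\to0$.*

*Proof.* By exchanging endpoints it suffices to treat $\delta>0$. If a one-sided limit of $\sigma'$ vanishes at some $y^*$, use the interval of length $\delta$ on that side of $y^*$.

Otherwise $|\sigma'|$ is bounded below. Since $\sigma$ is not bi-Lipschitz, $\sigma'$ changes sign at some $y^*$, which is a strict local extremum. For small $\delta$, the function $a\mapsto\sigma(a+\delta)-\sigma(a)$ then has a zero in $[y^*-\delta,y^*]$. ∎

Let $m=D+1$ and suppose $T<d(m+1)$. Apply Lemma 2 to the weights $w_t$, with $m+1$ sets $I_0,\dots,I_m$. One set, say $I_0$, has fewer than $d$ elements. Choose a unit vector $v$ orthogonal to its weights, and hence to the weights in $F$. Every task with $\langle w_t,v\rangle\ne0$ belongs to one of $I_1,\dots,I_m$.

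For small $\xi>0$, put $\delta_t=\xi\langle w_t,v\rangle$. By independence we can choose $z_1,\dots,z_m$, bounded as $\xi\to0$, such that

$$\langle w_t,z_i\rangle+b_t=a(\delta_t)\qquad(t\in I_i).$$

Take affinely independent $u_1,\dots,u_m\in\mathbb R^D$, and set

$$z_0=\frac1m\Big(\sum_{i=1}^m z_i+\xi v\Big),\qquad u_0=\frac1m\sum_{i=1}^m u_i.$$

Let $(Z,U)$ be uniform on the pairs $(z_i,u_i)$. The value vectors of affine functions of $U$ form the hyperplane

$$m\ell_0=\ell_1+\dots+\ell_m.\tag{2}$$

For the true preactivations of task $t$, the left side of (2) exceeds the right side by $\delta_t$. If $\delta_t\ne0$, add $\delta_t$ to the coordinate $i$ with $t\in I_i$. This restores (2), and Lemma 3 gives $\mathcal E_{so}=o(\xi^2)$.

Now take the target with preactivations $y_i=\langle v,z_i\rangle+B$, where $B$ is large and independent of $\xi$. Lemma 1 and the formula for the distance to (2) give

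$$\mathcal E(f)\ge\frac{c^2}{m(m+1)^2}\min_s\Big(ms_0y_0-\sum_{i=1}^m s_iy_i\Big)^2.$$

Here $s=(1,\dots,1)$ for type B, and $s$ ranges over $\{\pm1\}^{m+1}$ for type C. For constant $s$ the bracket is $\pm\xi$. For nonconstant $s$ its absolute value is at least $2B-2m\max_i\|z_i\|$, which exceeds 1 for large $B$. Hence no finite $\nu$ works as $\xi\to0$. ∎

## C Proof of Theorem 4

Fix $j$ and let $\Delta_j=\inf_\ell\mathbb E(\ell(U)-Z_j)^2$, the infimum being over affine $\ell$. The space $W=\operatorname{span}(1,U_1,\dots,U_D,Z_j)\subset L^2$ has dimension at most $D+2$. Let $Q$ be the sum of the squares of an orthonormal basis, the usual leverage function. Then $\mathbb EQ\le D+2$, and Cauchy–Schwarz gives $g^2\le Q\,\mathbb Eg^2$ for all $g\in W$.

The events $S_i=\{|Z_j+2Ki|<K\}$ are disjoint. So the numbers $q_i=\mathbb E[Q\mathbf 1_{S_i}]$ sum to at most $D+2$.

For affine $\ell$, the residual $g=\ell(U)-Z_j-2Ki$ lies in $W$ and has $\mathbb Eg^2\ge\Delta_j$. By Lemma 1,

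$$\mathbb E\big(\sigma(\ell(U))-\sigma(Z_j+2Ki)\big)^2\ge c^2\,\mathbb E[g^2\mathbf 1_{S_i^c}]\ge c^2\max(1-q_i,0)\,\Delta_j.$$

Take the infimum over $\ell$ and sum over $i$ and $j$. This gives $dk\,\mathcal E_{so}\ge c^2(k-D-2)\sum_j\Delta_j$, which is the claimed inequality. Composing an $L$-Lipschitz target with the best affine map gives the diversity statements. ∎

## D Proofs of Theorem 5 and Proposition 3

**Theorem 5.** We first reduce to $\sigma=|\cdot|$ with zero biases and $\mu=0$. For a finitely supported law, replace $Z$ by $RZ$ and divide all errors by $R^2$. We have $\sigma(Ry+b)/R\to\alpha_+|y|$ locally uniformly. Linear growth of $|\sigma|$ keeps the nearly optimal fitted values, divided by $R$, bounded. So each rescaled error tends to $\alpha_+^2$ times the corresponding error for $|\cdot|$ without bias, while $\mu/R^2\to0$.

Let $m=d+1$ and take $u_0,\dots,u_m$ as in Appendix B, so that fitted values are constrained only by (2). For orthonormal $e,v$ and $\kappa\ge1$, put

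$$z_0=v/m,\qquad z_i=\kappa2^{-i}e\quad(1\le i\le m).$$

Use the uniform law, and multiply all errors by $(m+1)m^2$.

For the target $w=v$, equation (2) gives $\sum_{i\ge1}\ell_i^2\ge m\ell_0^2$. Its error is therefore at least

$$m^2\min_{\ell_0}\big[m\ell_0^2+(|\ell_0|-1/m)^2\big]=\frac m{m+1}\ge\frac12.$$

For a source weight $w$, use $\ell_i=s_i\langle w,z_i\rangle$ for $i\ge1$, with signs $s_i$, and define $\ell_0$ by (2). Only input 0 can be misfitted, and the error is at most $(m\ell_0-\langle w,v\rangle)^2$.

The sums $\sum_is_i2^{-i}$ come within $2^{-m}$ of every point of $[-1,1]$. So if $|\langle w,v\rangle|\le\kappa|\langle w,e\rangle|$, some choice of signs gives error at most $\kappa^24^{-m}$. Otherwise call the task exceptional. In that case choose $m\ell_0$ to be zero or of the same sign as $\langle w,v\rangle$, which gives error at most 1.

Rotate $(e,v)$ uniformly in a fixed plane. Each task is exceptional with probability at most $\frac2\pi\arctan(1/\kappa)\le1/\kappa$. We make two choices of $\kappa$.

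- For $\kappa=4^{m/3}$, some rotation has average source error at most $\kappa^24^{-m}+1/\kappa=2\cdot4^{-m/3}$. Thus $\nu\ge4^{m/3-1}=4^{(d-2)/3}$.
- For $\kappa=2T$, some rotation has no exceptional task. Thus $\nu\ge4^m/(8T^2)=4^d/(2T^2)$. ∎

**Proposition 3.** The rank bound follows from $\langle w,z\rangle^2=\langle ww^\top,zz^\top\rangle$.

Repeat the construction above with $m=d$ and $\kappa=4^{m/3}$. Let $u_1,\dots,u_m$ be the standard basis and $u_0$ their mean, so that linear functions of $U$ are constrained only by (2). Multiply errors by $(m+1)m^4$. The target error is at least

$$m^4\min_{\ell_0}\big[m\ell_0^4+(\ell_0^2-m^{-2})^2\big]\ge\frac12.$$

Since $\kappa2^{-m}\le1$, the source fits satisfy $|m\ell_0-\langle w,v\rangle|\le1$. Squaring the predictions therefore multiplies the earlier error bounds by at most $(m\ell_0+\langle w,v\rangle)^2\le9$. Hence $\nu\ge4^{d/3}/36$.

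Finally, divide $Z$ and the fitted values by $\kappa$. This puts the features and fitted weights in the unit ball and scales both error bounds equally. ∎

## E Proof of Theorem 6

Put $n=d+1\ge5$. For $Y,z\in\mathbb R^n$ write $\delta(Y,z)=\min(\|Y-z\|,\|Y+z\|)$. For $s\in\mathbb R^n$ let $D_s=\operatorname{diag}(s)$.

### E.1 Three lemmas

The first lemma is a weighted form of the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 4.** *Let $W$ be a $k$-dimensional space of functions on a set $\Omega$. Let $\epsilon:\Omega\to(0,\infty)$ be such that $f/\epsilon$ is bounded for each $f\in W$. Then there are $x_1,\dots,x_k\in\Omega$ and $\phi_1,\dots,\phi_k\in W$ such that $f=\sum_if(x_i)\phi_i$ for all $f\in W$, and $|\phi_i(x)|\le2\epsilon(x)/\epsilon(x_i)$.*

*Proof.* For a basis $(f_a)$, choose points at which $|\det(f_a(x_i)/\epsilon(x_i))|$ is at least half its supremum. Apply Cramer's rule. ∎

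**Lemma 5.** *Let $\omega>0$, $\delta=\delta(Y,z)$ and $G=(YY^\top-zz^\top)/(\|z\|+\omega)$. Then*

$$\|G\|\le\delta(2+\delta/\omega)\qquad\text{and}\qquad\delta\le\max(\omega,3\|G\|).$$

*Proof.* Put $a=Y-z$, $b=Y+z$ and $\Delta=\max(\|a\|,\|b\|)$. The matrix $YY^\top-zz^\top=(ab^\top+ba^\top)/2$ has norm between $\delta\Delta/\sqrt2$ and $\delta\Delta$. The first claim follows from $\Delta\le\delta+2\|z\|$. If $\delta>\omega$, then $\|z\|+\omega\le2\Delta$, which gives the second. ∎

The third lemma uses the unbalanced double sampling of Komlós et al. (1992).

**Lemma 6.** *For $\xi\in\mathbb R^k$, let $\mathcal B_\xi$ be the set of $\theta$ at which one of $M$ polynomials $P_j(\theta,\xi)$ is negative. Suppose these have degree at most 6 in $\xi$. Let $\theta_1,\dots,\theta_T$ be i.i.d., with $\Pr(\theta_1\in\mathcal B_\xi)\le p$ for all $\xi$, where $1/p$ is an integer. For $k\le q\le T$, the probability that some $\mathcal B_\xi$ contains $q$ of the samples is at most*

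$$2\left(\frac{3eTp}{q}\right)^q\left(\frac{48eMq}{pk}\right)^k .$$

*Proof.* Extend the first $q$ samples to $m=q/p$ i.i.d. samples. Suppose some $\mathcal B_\xi$ contains the first $q$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $3q$ of all $m$ samples.

By Warren's bound, $N\ge k$ polynomials of degree at most $r$ in $k$ variables have at most $(8erN/k)^k$ sign patterns, including zeros (Goldberg and Jerrum, 1995). So the sets $\mathcal B_\xi$ cut out at most $(48eMm/k)^k$ subsets of the $m$ samples.

Under a random permutation, a given subset of size at most $3q$ contains the first $q$ samples with probability at most $(3q/m)^q=(3p)^q$. Combine these bounds and sum over the $\binom Tq\le(eT/q)^q$ choices of indices. ∎

### E.2 Choice of the tasks

Draw $\theta_1,\dots,\theta_T$ uniformly from the unit ball of $\mathbb R^n$. The unit balls in dimensions $n-1$ and $n$ have volume ratio at most $\sqrt n$. So a set that meets all lines in one direction in measure at most $r$ has probability at most $r\sqrt n$. For a vector $a$ and a symmetric matrix $\Gamma$, this gives

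$$\Pr\big(|\langle\theta,a\rangle|<\eta\|a\|\big)\le2\eta\sqrt n,\qquad\Pr\big(|\theta^\top\Gamma\theta|<\eta\|\Gamma\|\big)\le3n\sqrt\eta.\tag{3}$$

For the second bound, use the direction of an eigenvalue of magnitude at least $\|\Gamma\|/\sqrt n$. The squared coordinate in that direction is confined to an interval of length $2\eta\sqrt n$, so $r\le2(2\eta\sqrt n)^{1/2}$.

**For part (a)**, take $T=23n^2$ and $\eta=2^{-8n}$. We require the following property.

> **(Pa)** Let $P,A,A'$ be any $n\times n$ matrices with $A,A'$ symmetric, and put $\Gamma_s=PD_sAD_sP^\top-A'$. All but at most $20n^2$ indices $t$ satisfy $|\theta_t^\top\Gamma_s\theta_t|\ge\eta\|\Gamma_s\|$ for every $s\in\{\pm1\}^n$.

Apply Lemma 6 to the squared inequalities, with $k=3n^2$, $M=2^n$ and $q=20n^2$, adding unused parameters as needed. By (3) we may take $p=4^{-n}$. The failure probability is at most $2(2^{-n})^{20n^2}(2^{5n})^{3n^2}<1$.

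**For part (b)**, take $M=2^{n+1}n(n+1)$, $\eta=1/(200M\sqrt n)$ and $T=2C_0n^4$. We require the following property.

> **(Pb)** Let $P$ be any $n\times n$ matrix, and let $a_j,v_j\in\mathbb R^n$ for $j\le n(n+1)$. At least $T/2$ indices $t$ satisfy $|\langle\theta_t,a\rangle|\ge\eta\|a\|$ for every vector $a=PD_sa_j\pm v_j$ with $s\in\{\pm1\}^n$.

Apply Lemma 6 with $k=3n^3$, $p=1/100$ and $q=T/2$. The failure probability is at most $2\cdot4^{-C_0n^4}(1600eC_0nM)^{3n^3}$, which is less than 1 for a large absolute integer $C_0$.

Two further properties hold almost surely. First, any $n$ of the $\theta_t$ are linearly independent. The second is the following.

> **(G)** There is $C_\theta<\infty$ as follows. Suppose vectors $s_t\in\{\pm1\}^n$ are assigned to $n$ disjoint index sets, and each set gives a basis of the same subspace $V$. Then every linear map $E:V\to\mathbb R^n$ satisfies $\|E(s)\|\le C_\theta\max_t|\langle\theta_t,E(s_t)\rangle|$ for all $s\in V\cap\{\pm1\}^n$.

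Indeed, $E\mapsto(\langle\theta_t,E(s_t)\rangle)_t$ is a square linear system. It is invertible when $\theta_t$ is the $i$th coordinate vector throughout the $i$th set. So its determinant is a nonzero polynomial in the $\theta_t$. There are only finitely many such systems.

Fix vectors with the required properties. For a constant $\Lambda\ge1$, define

$$\bar z=(z,\Lambda),\qquad y_t=\langle\theta_t,\bar z\rangle,\qquad f_t=\sigma(y_t).$$

Any $n$ of the slabs $\{|\langle\theta_t,\cdot\rangle|<K'\}$ have bounded intersection. Hence, for any prescribed $K'\ge K$, every sufficiently large $\Lambda$ ensures that

$$\text{for each }z,\text{ at most }d\text{ tasks have }|y_t|<K'.\tag{4}$$

For part (b) we take $K'=K$. For part (a) we fix $K'$ and $\Lambda$ in Section E.4.

### E.3 A list of decoders

Fix any fitted affine functions $\ell_t$ and any $\gamma>0$. On the set $\Omega$ of all pairs $x=(z,u)$, define

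$$\epsilon(x)=\gamma(1+\|z\|+\|u\|)+\max_t|\sigma(\ell_t(u))-\sigma(y_t)|.$$

It suffices to find an affine map $Y:\mathbb R^d\to\mathbb R^n$ such that

$$\delta(Y(u),\bar z)\le R\,\epsilon(x)\quad\text{on }\Omega,\tag{5}$$

with $R$ independent of $\gamma$ and of the $\ell_t$. To see this, fit the target $(w,b)$ by $\langle(w,b/\Lambda),Y(u)\rangle$. Since $\sigma$ is even, the pointwise error is at most $L\sqrt{1+B^2}\,R\epsilon$. Square, integrate, let $\gamma\to0$, and take infima over the $\ell_t$. This gives diversity with

$$\nu=L^2(1+B^2)TR^2.\tag{6}$$

Apply Lemma 4 to the affine functions of $u$, obtaining $x_1,\dots,x_n$ and $\phi=(\phi_1,\dots,\phi_n)^\top$. Let $P$ have columns $\bar z(x_i)$, and define the decoders

$$Y_s=PD_s\phi.$$

Let $J$ be the set of tasks with $|y_t(x_i)|\ge K$ for all $i$. By (4), $|J|\ge T-nd$. For $t\in J$, Lemma 1 provides $s_t\in\{\pm1\}^n$ with $|\ell_t(x_i)-s_{t,i}y_t(x_i)|\le\epsilon(x_i)/c$ for all $i$.

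Put $m_t=\langle\theta_t,Y_{s_t}\rangle=\sum_is_{t,i}y_t(x_i)\phi_i$. Lemma 4 gives $|\ell_t-m_t|\le2n\epsilon/c$, and therefore $|\sigma(m_t)-\sigma(y_t)|\le Cn\epsilon$. Lemma 1 now yields, for $t\in J$,

$$\big||m_t|-|y_t|\big|\le\begin{cases}Cn\epsilon&\text{where }|y_t|\ge K,\\ Cn(\epsilon+1)&\text{everywhere.}\end{cases}\tag{7}$$

For the second line, Lemma 1 applies if either $|m_t|$ or $|y_t|$ is at least $K$. Otherwise their difference is less than $K$.

In each part below we choose a weight $\omega\ge\epsilon$ and set

$$G_s=\frac{Y_sY_s^\top-\bar z\bar z^\top}{\|\bar z\|+\omega}.$$

The entries of all the $G_s$ lie in the space $W'$ spanned by the functions $\phi_i\phi_j/(\|\bar z\|+\omega)$ and $\bar z_i\bar z_j/(\|\bar z\|+\omega)$. This space has dimension at most $n(n+1)$. Because $\gamma>0$, each of its members is bounded by a multiple of $\omega$.

### E.4 Proof of part (a)

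**Recovery up to a constant.** Take $\omega=n(\epsilon+1)$. For $t\in J$, (7) and $|y_t|\le\|\bar z\|$ give

$$|\theta_t^\top G_{s_t}\theta_t|=\frac{|m_t^2-y_t^2|}{\|\bar z\|+\omega}\le C\omega\quad\text{on }\Omega.$$

Let $\rho_t=\sup_\Omega\|G_{s_t}\|/\omega$, and choose a point $x^t$ attaining at least half of this supremum. For independent $\lambda_t$ uniform on $[-1,1]$, put

$$\Gamma_s=\sum_{t\in J}\lambda_t\,G_s(x^t)/\omega(x^t).$$

Given the other coefficients, the event $\|\Gamma_{s_t}\|<\rho_t/(4T)$ confines $\lambda_t$ to an interval of length at most $1/T$. By a union bound we can fix coefficients such that, for all $t\in J$,

$$\|\Gamma_{s_t}\|\ge\rho_t/(4T),\qquad|\theta_t^\top\Gamma_{s_t}\theta_t|\le CT.$$

The matrices $\Gamma_s$ have the form in (Pa). Thus $\rho_t\le CT^2/\eta$ on a set $J_0\subset J$ of size at least $23n^2-nd-20n^2>2n^2$. Lemma 5 gives

$$\delta(Y_{s_t},\bar z)\le\rho(\epsilon+1)\quad\text{on }\Omega,\qquad t\in J_0,\tag{8}$$

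where $\rho=CnT^2/\eta$ does not depend on $\Lambda$, $\gamma$ or the $\ell_t$.

**Choice of $\Lambda$.** Consider systems of at most $T$ linear equations in $n$ unknowns, with all coefficients and right sides in $\{\pm1\}$. There are finitely many. So there is $\zeta>0$ such that any such system that can be solved with all residuals below $\zeta$ has an exact solution.

Choose $\Lambda>2\rho/\zeta$ such that (4) holds with $K'=K+2\rho$. This choice depends only on $\sigma$ and the $\theta_t$.

**Removing the constant.** Apply Lemma 2 to $(s_t)_{t\in J_0}$ with $k=2n$. The independent sets cover at most $2n^2$ indices, so $F$ is nonempty. We obtain $2n$ disjoint bases of $V=\operatorname{span}(s_t:t\in F)$. Fix $t^*\in F$. We claim that $Y=Y_{s_{t^*}}$ satisfies (5).

At points with $\epsilon\ge1$, this follows from (8). Fix a point with $\epsilon<1$. By (8) there are signs $\tau_t$ with

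$$\|Y_{s_t}-\tau_t\bar z\|\le2\rho\qquad(t\in J_0).$$

The map $s\mapsto\langle Y_s,\bar z\rangle/\|\bar z\|^2$ is linear on $\mathbb R^n$, and its value at $s_t$ is within $2\rho/\Lambda<\zeta$ of $\tau_t$. Hence some linear functional $\psi$ satisfies $\psi(s_t)=\tau_t$ for all $t\in J_0$. Define the linear map

$$E(s)=Y_s-\psi(s)\bar z.$$

Then $\langle\theta_t,E(s_t)\rangle=m_t-\tau_ty_t$, which has magnitude at most $2\rho$. If $|y_t|\ge K'$, then $|m_t+\tau_ty_t|\ge2|y_t|-2\rho>2\rho$. So $\tau_t$ is the better of the two signs, and (7) gives

$$|\langle\theta_t,E(s_t)\rangle|=\big||m_t|-|y_t|\big|\le Cn\epsilon.$$

By (4), this holds for all but at most $d$ tasks in $J_0$. It therefore holds throughout at least $n$ of the $2n$ bases. Property (G) gives

$$\delta(Y,\bar z)\le\|E(s_{t^*})\|\le CC_\theta n\epsilon.$$

Thus (5) holds with $R=\max(2\rho,CC_\theta n)$, and (6) proves part (a). ∎

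### E.5 Proof of part (b)

Take $\omega=n\epsilon/\eta$. Apply Lemma 4 to $W'$ with weight $\omega$, obtaining at most $n(n+1)$ points $x'_j$. Apply (Pb) with $a_j=\phi(x'_j)$ and $v_j=\bar z(x'_j)$.

For large $C_0$ we have $T/2>nd+n(n+1)d$. By (4), some task $t\in J$ therefore satisfies the conclusion of (Pb) and has $|y_t(x'_j)|\ge K$ for all $j$. At every $x'_j$, (Pb) and (7) give

$$\eta\,\delta(Y_{s_t},\bar z)\le\min_\pm|\langle\theta_t,Y_{s_t}\pm\bar z\rangle|=\big||m_t|-|y_t|\big|\le Cn\epsilon.$$

So $\delta(Y_{s_t},\bar z)\le C\omega$ at these points, and the first part of Lemma 5 gives $\|G_{s_t}\|\le C\omega$ there. Lemma 4 extends this to $\|G_{s_t}\|\le Cn^2\omega$ on all of $\Omega$. The second part of Lemma 5 now proves (5) with

$$R=Cn^3/\eta\le C2^nn^{11/2}.$$

Since $T=O(n^4)$, equation (6) gives $\nu\le C(1+B^2)d^{15}4^d$. ∎
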